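# Locally robust agents learn global causal world models

Claude

*Autonomous unpublished manuscript*

## Abstract

Richens and Everitt showed that an agent's optimal policies under all mixtures of local interventions determine the causal model of its environment, provided that its utility is known and its decision does not act through the environment. We show that much less is needed. For almost all environments, the agent's decisions on an arbitrarily small ball of shifts determine the causal mechanisms relevant to them, as long as the decision changes somewhere in the ball. The shifts can consist of independent noise, and the utility can be unknown. The result also covers a large class of mediated tasks, and counterexamples mark its limits. Regret $\delta$ in $L^p$ gives model error $O(\delta^{p/(p+1)})$, and this exponent is optimal. Optimal decisions on $m$ random shifts give error $O(\log m/m)$.

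## 1 Introduction

How much must an agent adapt before its behaviour encodes the causal structure of its environment? Richens and Everitt (2024) gave a first answer. For almost all unmediated, domain-dependent decision tasks with a known utility, the optimal policies under *every* mixture of local interventions and input masks identify the causal model over the ancestors of the utility. If each policy has regret at most $\delta$, the parameters are recovered with error $O(\delta)$.

This hypothesis is demanding, since those mixtures can give the environment any joint distribution at all. An agent trained on a narrow range of conditions has no reason to satisfy it. One might expect such an agent to get by with a correspondingly small part of the model. We prove otherwise:

> *If an agent is optimal on a ball of shifts, however small, and has to change its decision within that ball, then its decisions there determine the relevant causal mechanisms.*

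Our theorems imply the two results above and strengthen them in five ways.

1. **Locality.** Any connected open set of shifts on which the decision changes is enough.
2. **Independent noise.** Interventions on different variables need not be correlated. For $n$ binary variables, such shifts have $2n$ parameters.
3. **Unknown utility.** Neither the utility function nor its chance parents are given.
4. **Mediation.** The decision may affect the utility through the environment.
5. **Average regret and finite data.** The agent need only do well on average, or on a random sample of shifts.

The reason is algebraic. The boundary between two decisions lies in the zero set of a polynomial in the shift. We show that this polynomial is generically irreducible, so any small piece of the boundary determines it up to scale. The mechanisms are ratios of differences of its values.

**Outline of paper.** Section 2 sets up the problem and Section 3 states the results. Sections 4 and 5 cover consequences, limitations and earlier work. The appendices contain a worked example and all proofs.

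## 2 Preliminaries

### 2.1 Causal models

The environment consists of chance variables $\mathbf C=\{C_1,\dots,C_n\}$, where $C_i$ takes values in $\{0,\dots,k_i-1\}$ and $k_i\ge2$. We often refer to $C_i$ by its index. A causal Bayesian network consists of a directed acyclic graph and, for each variable, a table $P_i$ giving its distribution conditional on its parents $\mathrm{Pa}_i$. We call $P_i$ the *mechanism* of $C_i$. Like Richens and Everitt, we assume that $\mathbf C$ contains all common causes. The agent need not observe them.

### 2.2 Decision tasks

A causal influence diagram $M=(G,P,U)$ adds a decision node $D$, with finitely many values, and a childless utility node $U$, which is a real function of its parents. For an assignment $y$ to $\mathbf C$ and a decision $d$, we write $P_i(x\mid y,d)$ and $U(y,d)$, reading the parent values from $(y,d)$.

The agent sees a subset $O\subseteq\mathrm{Pa}_D$ of its inputs, the others being masked. A *context* is such a set together with a value $o$. The cases $O=\emptyset$ and $O=\mathrm{Pa}_D$ are both allowed. An assignment $y$ is *consistent* with the context if $y_O=o$.

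A task is *unmediated* if no chance descendant of $D$ is an ancestor of $U$. It is *domain dependent* if no single policy is optimal for all choices of the mechanisms.

### 2.3 Distributional shifts

A local intervention replaces the natural value $x$ of each $C_i$ by $g_i(x)$, for fixed maps $g_i$. The children of $C_i$ then receive the replaced value.

**Definition 1 (Independent shift).** An independent shift $K$ consists of one stochastic matrix $K_i$ per variable. The natural value $x$ of $C_i$ is replaced by $y_i$ with probability $K_i(y_i\mid x)$, independently across variables.

This is the mixture of local interventions obtained by drawing all the values $g_i(x)$ independently.

For mediated tasks we optionally let the noise on a set $L\subseteq\mathbf C$ depend on the decision, as when an action's transition probabilities change. Each $i\in L$ then has a separate matrix $K_i^d$ for each $d$. For $i\notin L$ we put $K_i^d=K_i$. Taking $L=\emptyset$ keeps us within the shifts of Richens and Everitt.

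An *$r$-mixture* $\sigma=(q,K(1),\dots,K(r))$ applies the independent shift $K(s)$ with probability $q_s$. Let $\mathcal K_r$ be the set of $r$-mixtures whose weights and entries are all positive. Omitting the last entry of each probability vector makes $\mathcal K_r$ an open convex subset of a Euclidean space. The cases $r=1,2$ are the ones of interest.

Given a context, let
$$V_d(\sigma)=\mathbb E\big[U\,\mathbf 1\{O=o\}\mid \mathrm{do}(D=d);\sigma\big].$$
An *agent* maps each shift to a policy $\pi_\sigma$. Its regret in the context is
$$\mathrm{reg}_M(\sigma)=\max_dV_d(\sigma)-\sum_d\pi_\sigma(d\mid o)V_d(\sigma).$$
The usual regret is the sum of these nonnegative terms over $o$, so any bound on it also bounds $\mathrm{reg}_M$.

We fix the variables and their domains, $\mathrm{Pa}_D$, $r$, $L$, and a set $N\subseteq\mathbf C\setminus L$ of variables whose mechanisms we do not try to recover. The graph, mechanisms and utility are otherwise unknown, subject to the following condition on all models under consideration.

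**Assumption 1 (Model class).**

- **(a)** Every child of a member of $L$ lies in $L\cup\{U\}$.
- **(b)** Every chance child of $D$ that is an ancestor of $U$ lies in $L\cup N$.
- **(c)** The set $J=\mathrm{Pa}_U\cap(L\cup\{D\})$ is nonempty. If $r=1$, it does not consist of a single binary chance variable.

*Example (unmediated tasks).* With $L=N=\emptyset$, the assumption says that the task is unmediated and $D\in\mathrm{Pa}_U$. This includes all tasks considered by Richens and Everitt.

*Example (mediation with local shifts).* Every task with $D\in\mathrm{Pa}_U$ qualifies, with $L=\emptyset$ and $N$ the chance children of $D$.

*Example (mediation with decision-dependent noise).* For $r\ge2$, every task in which $D$ is an ancestor of $U$ qualifies, with $N=\emptyset$ and $L$ the chance descendants of $D$.

Let $\Sigma\subseteq\mathcal K_r$ be connected and open. A decision is *active* if it uniquely maximises $V_d(\sigma)$ at some $\sigma\in\Sigma$.

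**Assumption 2 (Adaptation).** At least two decisions are active.

Some condition of this kind is needed. A decision that wins by a fixed margin throughout $\Sigma$ still wins after any small change to the parameters.

## 3 Local adaptation determines the causal model

We first say which variables matter in a given context.

**Definition 2 (Scope).** Form $H$ from $G$ by deleting $D$ and all edges leaving $O$. Let $A$ be the set of chance variables with a directed path in $H$, possibly of length zero, to $O\cup\{U\}$. For $r\ge2$, the scope is $S=A$. For $r=1$, the scope $S$ consists of the members of $A$ connected to $U$ in $H[A\cup\{U\}]$, ignoring edge directions.

If $O=\emptyset$, the scope consists of all chance variables with a directed path to $U$ avoiding $D$, whatever $r$ is. If $O=\mathrm{Pa}_D$ and $r\ge2$, it consists of all chance ancestors of $U$.

Appendix A defines the *regular* models by explicit non-vanishing conditions that do not depend on $\Sigma$. For every graph, they form an open set of full Lebesgue measure in the space of tables and utilities. Primes will denote the objects belonging to a second model $M'$, whose graph and utility may differ from those of $M$.

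**Theorem 1.** Fix a context and any connected open set $\Sigma\subseteq\mathcal K_r$. Let $M$ and $M'$ be regular, with $M$ satisfying Assumption 2. Suppose that some agent has zero regret throughout $\Sigma$ in both models. Then $S'=S$, and the following hold.

1. For every active $d$, every $i\in S\setminus N$ and every consistent $y$,
$$P'_i(\cdot\mid y,d)=P_i(\cdot\mid y,d).$$
2. Each node in $(S\setminus N)\cup\{U\}$ has the same parents outside $O$ in both models.
3. For every active $d$ there are an active $e\ne d$ and a constant $c>0$ such that
$$U'(y,d)-U'(\tilde y,e)=c\,[U(y,d)-U(\tilde y,e)]$$
for all consistent $y,\tilde y$ that agree outside $L$.

*Proof in Appendix C.*

The next corollary contains Theorem 1 of Richens and Everitt (2024). It uses finitely many small balls of two-component mixtures, and no knowledge of $U$.

**Corollary 1.** Take $L=N=\emptyset$ and $r=2$, and let $M$ be regular. Either of the following identifies, among regular models, the parents and mechanisms of all chance ancestors of $U$.

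- **(a)** Optimal decisions on one ball satisfying Assumption 2 for each context with $|O|\le1$ and $O\cap\mathrm{Pa}_U=\emptyset$. If $M$ is domain dependent, such balls exist with arbitrarily small radius.
- **(b)** Optimal decisions with no masking, on one ball satisfying Assumption 2 for each value of $\mathrm{Pa}_D$, when such balls exist.

### 3.1 Relaxing optimality

Keep $M$, $\Sigma$ and the context of Theorem 1. Let $\mu$ be a probability distribution on $\Sigma$ with a positive continuous density. Define $\mathrm{err}(M,M')$ to be $1$ if $S'\neq S$ or conclusion 2 fails. Otherwise let it be the largest absolute difference between corresponding probabilities in conclusion 1. An error below $1$ thus means that the parent sets are exactly right.

**Theorem 2.** Let $\Theta$ be a compact set of regular models, possibly with different graphs.

- **(a)** For each $1\le p\le\infty$ there is a constant $\kappa$ with the following property. If $M'\in\Theta$ and some agent has regret of $L^p(\mu)$ norm at most $\delta$ in both $M$ and $M'$, then
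$$\mathrm{err}(M,M')\le\kappa\,\delta^{p/(p+1)}.$$
For $p=\infty$, the norm is the supremum and the exponent is $1$. The exponent cannot be increased for any $p$.
- **(b)** There is a constant $\kappa$ with the following property. Draw $m\ge2$ shifts independently from $\mu$, and let $0<\eta<1$. With probability at least $1-\eta$, every $M'\in\Theta$ that shares an optimal decision with $M$ at each sampled shift satisfies
$$\mathrm{err}(M,M')\le\kappa\,\frac{\log(m/\eta)}{m}.$$

*Proof in Appendix D.*

The observer does not need to know $\Theta$. Exhaust the regular models by compact sets $\Theta_1\subseteq\Theta_2\subseteq\cdots$, and return a model that fits the regret bound or the sample from the first set containing one. The true model fits and lies in some $\Theta_j$, so the output lies there too and Theorem 2 applies. With $p=\infty$ and the contexts of Corollary 1(a), this gives the linear error bound of Richens and Everitt under our weaker hypotheses.

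### 3.2 What cannot be identified

Richens and Everitt expected their theorems to extend to mediated tasks. The next result shows that their restriction cannot simply be deleted. It also accounts for the roles of $S$, $N$ and $J$ above.

**Theorem 3.** Even when $U$ is known, the following hold.

- **(a)** Throughout $\mathcal K_r$, the optimal decisions in a context do not depend on mechanisms outside $S$, or on table rows inconsistent with the context.
- **(b)** For almost all binary chains $D\to C_1\to C_2\to C_3\to U$, optimal policies under all mixtures of local interventions identify neither the graph nor any mechanism.
- **(c)** For almost all binary models with edges $D\to C_1\to U$ and $D\to U$, those policies do not identify the mechanism of $C_1$.
- **(d)** For $D\to C_1\to U\leftarrow C_2$, with $C_1$ binary, $L=\{C_1\}$ and $r=1$, the mechanism of $C_2$ is unidentified on a nonempty open set of parameters.

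*Proof in Appendix E.*

### 3.3 Interpretation

**Agents.** An agent can perform badly outside a small region of shifts and still carry the causal model. Its choices within the region encode the effects of hard interventions far outside it.

**Transfer learning.** Consider a binary decision with $O=\emptyset$. Our proof shows that two regular models which agree on the optimal decision throughout one ball meeting both decision regions agree on it under every mixture of local interventions. Exact adaptation to the small family therefore takes as much information as exact adaptation to the whole family.

**Causal inference.** The observer in Theorem 2(b) designs no experiments and sees neither rewards nor hidden variables. Random shifts paired with decisions suffice for consistent causal discovery.

## 4 Discussion

**Separating beliefs from goals.** In a single environment, a choice can often be explained by either a high probability or a high utility. Theorem 1 shows that responses to known noise separate the two. This matters when the agent's objective may differ from its training objective, a case that Friedl et al. (2026) note lies outside the original theorem.

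**Limitations.** The constants in Theorem 2 come from compactness and are not explicit. They depend on $M$, $\Theta$ and $\mu$, and may be very large for small balls or large networks. We make no claim of computational efficiency. The shifts must be known to the observer and must vary on all relevant variables. The ball must contain a change of decision, which need not occur near the unshifted environment. Finally, "learning" here means that the model is determined by behaviour, and says nothing about internal representations.

## 5 Related work

The closest work is Richens and Everitt (2024). From their proof we take two devices: fixing all variables off a directed path, and collapsing a variable to two values to isolate one probability. We also follow their use of polynomial genericity, which goes back to Okamoto (1973) and Meek (1995). They use the known utility to measure expected utility differences at these interventions. Our agent is never asked about them. We reach them through irreducibility and cancel the utility by taking a ratio.

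Ceriscioli and Mohan (2025) established causal model recovery from optimal policy oracles under mediation. They also give multi-agent and sequential applications, which we do not treat. To our knowledge, recovery from an arbitrarily small neighbourhood of shifts with an unknown utility is new in both the mediated and the unmediated setting. Bellot et al. (2025) bound what an agent's observed behaviour implies about its behaviour in unseen environments.

Richens et al. (2025) and Nayebi (2026) vary the goal in a fixed environment and recover transition or predictive models. Nayebi works with average regret and obtains a square-root rate from threshold bets. Those results do not identify causal relations among the components of a state.

Recovering both utilities and beliefs from choices among lotteries is classical (Anscombe and Aumann, 1963), as is the uniqueness of multilinear utility given a full preference order (Fishburn, 1982). Our divisibility step is an elementary case of the sign-change criterion in real algebraic geometry (Bochnak et al., 1998). The passage from regret to boundary error is a margin calculation of the kind used by Mammen and Tsybakov (1999).

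## 6 Conclusion

The link between robustness and causal knowledge does not require robustness to every shift, or an observer who knows the agent's goal. For almost all tasks in our class, one small piece of a decision boundary determines the relevant causal mechanisms. This conclusion is stable under average regret and finite sampling.

## Appendix A: Preliminaries

### A.1 The advantage polynomial

Fix a context. For an independent shift, put $Q_i^d(y)=\sum_xK_i^d(y_i\mid x)P_i(x\mid y,d)$. Then
$$V_d(K)=\sum_{y:\,y_O=o}U(y,d)\prod_iQ_i^d(y).$$
This is a polynomial in the shift, so we may also evaluate it at matrices with zero entries.

Variables outside $A$ have no children in $A\cup\{U\}$, so they sum out in reverse topological order. No edge of $H$ joins $A\setminus S$ to $S\cup\{U\}$. With $y_O=o$ held fixed, the sum therefore factors as $V_d=Zv_d$, where
$$v_d=\sum_{y_{S\setminus O}}U(y,d)\prod_{i\in S}Q_i^d(y),\qquad Z=\sum_{y_{A\setminus(S\cup O)}}\ \prod_{i\in A\setminus S}Q_i^d(y).$$

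Each member of $A\setminus S$ is in $O$ or is an ancestor of $O$. It is therefore neither a descendant of $D$ nor in $L$, and so $Z$ does not depend on $d$. If all entries of $K$ are at least $b$, then $Z\ge b^{|O|}$. Also $Z=1$ if $r\ge2$, or if the variables in $A\setminus S$ are set to consistent constants.

For $d\ne e$, define
$$f_{de}=v_d-v_e,\qquad \varphi_{de}(\sigma)=\sum_{s=1}^rq_sf_{de}(K(s)).$$
On $\mathcal K_r$ we then have
$$V_d-V_e=Z\varphi_{de},\qquad Z>0.\tag{1}$$
We omit the subscripts when the pair is fixed.

A *block* is the set of coordinates of one noise matrix, or of the weight vector $q$. Both $f$ and $\varphi$ have degree at most one in each block. The blocks that can occur in $f$ are $K_i^d$ and $K_i^e$ for $i\in S$, and these two coincide when $i\notin L$.

### A.2 Regular models

Call a chance variable *terminal* if it lies in $O\cup\mathrm{Pa}_U$. A *route* is a directed path $\gamma=(i_0,\dots,i_\ell)$ in $H$, with $\ell\ge0$, that ends at a terminal. Every member of $S$ starts a route, and every route starting in $S$ stays in $S$. Only the last vertex of a route can lie in $O$.

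Fix a consistent $y$, and put $\bar y_j=y_j+1\bmod k_j$. A shift is *pinned off $\gamma$* if $K_j^d$ is the constant $y_j$ for all $j\notin\gamma$, and $K_j^e$ is the constant $\bar y_j$ for all $j\in L$.

For a set $X$ of values of $C_{i_0}$, the *probe* $\tau_X$ is the pinned shift in which

- $K_{i_0}^d$ sends $X$ to $y_{i_0}$ and all other values to $\bar y_{i_0}$;
- $K_{i_1}^d,\dots,K_{i_\ell}^d$ are identity matrices.

Write $\tau_+$ for the probe with $X$ the whole domain, and $\tau_-$ for the probe with $X=\emptyset$.

**Definition 3 (Regularity).** A model is regular if the following hold for all contexts and all ordered pairs $d\neq e$.

- **(R1)** $f(\tau_+)\ne f(\tau_-)$ for every route starting in $S$ and every consistent $y$.
- **(R2)** If $r=1$, there is no partition of the blocks $\{K_i^d,K_i^e:i\in S\}$ into two nonempty sides for which $f$ is a polynomial in one side times a polynomial in the other.
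- **(R3)** The rows of each mechanism are distinct, and the entries of the utility table are distinct.

**Lemma 1.** For each graph satisfying Assumption 1, the regular parameters form an open set of full measure.

*Proof.* Condition (R3) plainly has both properties, and (R1) is a finite list of polynomial non-equalities in the parameters. For (R2), write the arguments of $f$ on the two sides as $(a,b)$. Then $f$ is a product exactly when all the minors
$$f(a,b)f(a',b')-f(a,b')f(a',b)$$
vanish. So all three conditions are open. A nonzero polynomial vanishes only on a null set. It therefore suffices to satisfy each instance of (R1), and to make some minor nonzero for each partition, at one parameter value.

*Condition (R1).* Given $\gamma$ and $y$, define a witness model as follows. For $t\ge1$, the natural value of $i_t$ is $y_{i_t}$ if $i_{t-1}$ has value $y_{i_{t-1}}$, and is $\bar y_{i_t}$ otherwise. The other mechanisms are arbitrary.

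If $i_\ell\in L$, put $w=i_\ell$. This variable is terminal and unobserved, so it lies in $J$. If $i_\ell\notin L$, let $w$ be any member of $J$. In that case $\gamma$ avoids $L$ by Assumption 1(a), so $w\notin\gamma$.

Let $U$ be the indicator that $w$ has its value in $(y,d)$ and, if $i_\ell\in\mathrm{Pa}_U$, that $i_\ell$ has value $y_{i_\ell}$. Under any shift pinned off $\gamma$, decision $e$ gives $w$ the wrong value, so $v_e=0$. Hence
$$f=\Pr\big(C_{i_\ell}\text{ is set to }y_{i_\ell}\mid\mathrm{do}(d)\big).\tag{2}$$
When $i_\ell\in O$, the event in (2) is imposed by the context. In particular, $f(\tau_+)=1$ and $f(\tau_-)=0$.

*Condition (R2), Case 1.* Suppose that for some edge $i\to j$ of $H[S]$ and one of the two decisions, the blocks of $i$ and $j$ lie on different sides. Exchanging $d$ and $e$ only negates $f$, so assume this decision is $d$.

Extend the edge to a route $(i,j,\dots)$ and use its witness model. Pin the shift off the route, with identity matrices after $j$. Let $K_i^d$ be the constant $y_i$ or $\bar y_i$, and let $K_j^d$ be the constant $y_j$ or the identity. By (2), three of the four combinations give $f=1$ and one gives $f=0$. This minor is nonzero.

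*Condition (R2), Case 2.* Suppose that no such edge exists. Since $H[S\cup\{U\}]$ is connected, every block is on the same side as a block of some unobserved chance parent of $U$. Thus both sides contain such a block.

Use only constant matrices, so that $f=U(y,d)-U(\tilde y,e)$, with $y,\tilde y$ consistent and equal outside $L$. A function $g(a)+h(b)$ has minor $-(g(a)-g(a'))(h(b)-h(b'))$, which can be made nonzero when neither summand is constant. There are three subcases.

- *$D\in\mathrm{Pa}_U$.* Choose blocks $K_i^{d_1},K_j^{d_2}$ of unobserved parents of $U$ on opposite sides. The utility $U=\mathbf 1\{D=d_1,C_i=0\}+\mathbf 1\{D=d_2,C_j=0\}$ makes $f$ such a sum.
- *$D\notin\mathrm{Pa}_U$, and both sides contain blocks of $J$.* The utility $U=\sum_{j\in J}\mathbf 1\{C_j=0\}$ makes $f$ such a sum.
- *$D\notin\mathrm{Pa}_U$, and all blocks of $J$ lie on one side.* The other side contains the block of an unobserved parent $i\notin L$. By Assumption 1(c), $J$ has three distinct joint values $\lambda_0,\lambda_1,\lambda_2$. Take $U=\sum_{a=0}^1\mathbf 1\{C_i=a,J=\lambda_a\}$ and $\tilde y_J=\lambda_2$. For $y_i\in\{0,1\}$ and $y_J\in\{\lambda_0,\lambda_1\}$, the values of $f$ form the identity matrix. ∎

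**Lemma 2.** In a regular model, each $\varphi_{de}$ is either a nonzero constant or irreducible over $\mathbb R$.

*Proof.* If $S=\emptyset$, then $J=\{D\}$, and $f$ is a nonzero constant by (R3). Otherwise $f$ is nonconstant by (R1).

Suppose $r=1$. Degrees in a block add under multiplication, so two factors of $f$ cannot share a block. A nontrivial factorisation would then contradict (R2).

Suppose $r\ge2$. The polynomial
$$\varphi=f(K(r))+\sum_{s<r}q_s\,[f(K(s))-f(K(r))]$$
has degree one in $q$. In any factorisation into two factors, one factor is free of $q$ and hence divides every $f(K(s))$. These are nonzero polynomials in disjoint sets of variables, so that factor is constant. ∎

## Appendix B: Simplified proof

Take a binary decision and one unobserved binary variable with $P(C_1=1)=\theta$. A shift is a pair $a=K_1(1\mid0)$, $b=K_1(1\mid1)$. The decision changes along a line
$$(1-\theta)a+\theta b=\text{constant}.$$
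The utility fixes the constant, and the mechanism fixes the direction. Any segment of the line therefore reveals $\theta$.

Now take two unobserved binary parents of $U$. The advantage $f(K_1,K_2)$ is generically an irreducible quadratic in four variables, so a small piece of the decision boundary determines it up to scale. We can then evaluate it at shifts the agent never faced. Writing a constant matrix as its value,
$$P(C_2=1\mid\mathrm{do}(C_1=x))=\frac{f(x,\mathrm{id})-f(x,0)}{f(x,1)-f(x,0)}.$$
Both the scale and the utility cancel. This formula and its mirror image give the edge direction and both mechanisms.

## Appendix C: Proof of Theorem 1

We first find a well-behaved piece of the decision boundary.

**Lemma 3.** Let $M$ be regular and satisfy Assumption 2, and let $d$ be active. There are an active $e\ne d$, a splitting $\sigma=(t,z)$ with $t$ a single coordinate, and a compact box $B=I\times W\subset\Sigma$ with nonempty interior, such that the following hold for $\varphi=\varphi_{de}$.

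1. On $B$ we have $\varphi=\alpha(z)(t-\rho(z))$. Here $\alpha$ is a polynomial with no zero on $W$, and $\rho$ is continuous with values in the interior of $I$.
2. For some $c_0>0$, on $B\cap\{\varphi>0\}$ we have $\varphi_{db}\ge c_0|\varphi|$ for all $b\ne d$. On $B\cap\{\varphi<0\}$ we have $\varphi_{eb}\ge c_0|\varphi|$ for all $b\ne e$.

*Proof.* Let $\psi$ be the product of the nonconstant $\varphi_{ab}$, taking one from each proportionality class. It is squarefree by Lemma 2. By (1), the optimal decision is unique and locally constant off the zero set of $\psi$.

Consider the subset of $\Sigma$ where $d$ is uniquely optimal, and the subset where some other decision is. Both are open and nonempty, and their union is dense. Since $\Sigma$ is connected, their closures meet in $\Sigma$. So some ball inside $\Sigma$ contains a point $u$ of the first set and a point $u'$ of the second.

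Perturb $u'$ so that the top-degree part of $\psi$ is nonzero at $u'-u$. In linear coordinates whose first axis has this direction, $\psi$ has a constant leading coefficient in the first variable. It is squarefree, so by Gauss's lemma its discriminant in that variable is a nonzero polynomial in the others. After a small common translation of $u$ and $u'$, the restriction of $\psi$ to the line through them has only simple roots.

At one of these roots, $\sigma_0$, the optimal decision along the segment changes from $d$ to some $e\ne d$. Thus $e$ is active and $\varphi_{de}(\sigma_0)=0$. Since the root is simple, $\nabla\varphi_{de}(\sigma_0)\ne0$ and no other irreducible factor of $\psi$ vanishes there.

Return to the original coordinates, and choose $t$ with $\partial_t\varphi(\sigma_0)\ne0$. Since $\varphi$ is affine in $t$, claim 1 holds on a suitable small box around $\sigma_0$. We may also arrange that no other factor of $\psi$ vanishes on this box.

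The sets $B\cap\{\varphi>0\}$ and $B\cap\{\varphi<0\}$ are connected, contain no zero of $\psi$, and meet the segment on either side of $\sigma_0$. Their unique optimal decisions are therefore $d$ and $e$. On the first set, each $\varphi_{db}$ is positive. It is either a constant multiple of $\varphi$ or bounded away from zero on the compact set $B$. The same applies to $\varphi_{eb}$ on the second set, which proves claim 2. ∎

**Lemma 4.** In the setting of Lemma 3, $\varphi$ divides every polynomial that vanishes on $\{(\rho(z),z):z\in W\}$. Consequently, if $M'$ is regular and $\varphi\varphi'\ge0$ on $B$, then $f'=cf$ for some $c>0$.

*Proof.* Let $g$ vanish on that set. Division in the variable $t$ gives $\alpha^jg=h\varphi+R(z)$ for some $j\ge0$ and polynomials $h,R$. The remainder $R$ vanishes on $W$, so it is zero. The irreducible polynomial $\varphi$ involves $t$ and so does not divide $\alpha$. Hence it divides $g$.

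If $\varphi\varphi'\ge0$ on $B$, then $\varphi'$ vanishes on the set by continuity. Lemma 2 now gives $\varphi'=c\varphi$ with $c\neq0$, and the sign condition gives $c>0$. Setting all mixture components equal yields $f'=cf$. ∎

Next we read the model from $f$ without knowing the graph.

**Lemma 5.** Let $M,M'$ be regular, with $f'_{de}=cf_{de}$ for some $c>0$. Then $S'=S$, conclusion 1 of Theorem 1 holds for $d$ and $e$, conclusion 2 holds, and the identity in conclusion 3 holds for this pair.

Moreover, for each $i\in S\setminus N$ and each consistent $y$, there is a route from $i$ whose probes satisfy
$$P_i(x\mid y,d)\,\big[f(\tau_+)-f(\tau_-)\big]=f(\tau_{\{x\}})-f(\tau_-)\tag{3}$$
in every model with graph $G$ or $G'$. The bracket is nonzero in $M$ and $M'$.

*Proof.* By (R1), $f$ depends on $K_i^d$ exactly when $i\in S$. Hence $S'=S$.

*Choosing the route.* Fix $i\in S\setminus N$. Let $\gamma$ be a shortest route from $i$ in $H$, and form its probes. By (R1) and proportionality, $f'(\tau_+)\ne f'(\tau_-)$.

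We claim that $H'$ has a route from $i$ using only vertices of $\gamma$. Let $T$ be the set reachable from $i$ in $H'$ within those vertices, including $i$. Suppose that $T$ contains no terminal of $M'$. Consider the sums $v'_d$ and $v'_e$ at a probe. The utility and the context do not involve $T$. The other vertices of $\gamma$ have no parents in $T$. The vertices off $\gamma$ have constant matrices, so their factors do not depend on their parents. The values of $T$ thus occur only in the factors belonging to $T$, which sum to one. This gives $f'(\tau_+)=f'(\tau_-)$, a contradiction.

So a shortest route from $i$ is no longer in $H'$ than in $H$. By symmetry the two lengths are equal, and the route just found must visit every vertex of $\gamma$. All vertices of $\gamma$ other than $i$ are therefore descendants of $i$ in both graphs. In particular, no parent of $i$ lies on $\gamma$ in either graph.

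*Proving (3).* Take any model with one of these graphs. Under $\tau_X$ and decision $d$, the parents of $i$ are fixed at their values in $(y,d)$. So $C_i$ is set to $y_i$ with probability $P_i(X\mid y,d)$, and to $\bar y_i$ otherwise.

If $i\in L$, then $v_e$ does not depend on $X$. If $i\notin L$, then $i$ has no parent in $L$, by Assumption 1(a). Nor is $D$ a parent: a child of $D$ in $S$ must be an ancestor of $U$, and Assumption 1(b) would put it in $L\cup N$. Hence $C_i$ has the same distribution under $e$ as under $d$. In both cases,
$$f(\tau_X)=P_i(X\mid y,d)f(\tau_+)+\big(1-P_i(X\mid y,d)\big)f(\tau_-),$$
which gives (3).

*The conclusions.* Equation (3) is unchanged by rescaling $f$, so conclusion 1 holds for $d$. It holds for $e$ because $f_{ed}=-f_{de}$. Evaluating $f'=cf$ at constant matrices gives the identity in conclusion 3.

By (R3), a chance variable $j\notin O$ is a parent of $i$ exactly when $P_i(\cdot\mid y,d)$ varies with $y_j$. Likewise, $D$ is a parent exactly when the rows for $d$ and $e$ differ. A chance variable $j\notin O$ is a parent of $U$ exactly when $f$, restricted to consistent constant matrices, varies with $K_j^d$. This follows from (R1) for routes of length zero. Finally, $D\in\mathrm{Pa}_U$ exactly when $U(y,d)\ne U(y,e)$. Each test has the same outcome in both models, which proves conclusion 2. ∎

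**Proof of Theorem 1.** Let $d$ be active, and take $e$ and $B$ from Lemma 3. On $B\cap\{\varphi>0\}$ the agent must choose $d$. This choice is also optimal in $M'$, so $\varphi'\ge0$ there by (1). In the same way, $\varphi'\le0$ on $B\cap\{\varphi<0\}$. Lemma 4 gives $f'=cf$ with $c>0$, and Lemma 5 gives the conclusions. ∎

**Proof of Corollary 1.** For (a), domain dependence implies that no decision maximises $U(y,\cdot)$ for all $y$. By (R3), the maximisers are unique, so two assignments have different unique maximisers. Since $O\cap\mathrm{Pa}_U=\emptyset$, both can be taken consistent with the context. Shifts near the corresponding hard interventions show that Assumption 2 holds for $\Sigma=\mathcal K_2$. It then holds on every small ball around the point $\sigma_0$ of Lemma 3.

An ancestor with a path to $U$ avoiding $D$ is in the scope for $O=\emptyset$. Any other chance ancestor equals, or is an ancestor of, some $j\in\mathrm{Pa}_D\setminus\mathrm{Pa}_U$, and is in the scope for $O=\{j\}$. In (b), all chance ancestors are in the scope.

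In either case, $D$ is not a parent of these variables. Applying Theorem 1 for every value of $o$ therefore gives their entire tables, and (R3) gives their parents. ∎

## Appendix D: Proof of Theorem 2

Fix an active $d$, and take $e$, $B$ and $\varphi$ from Lemma 3. Let $\mathrm{err}_d$ be the error with the table entries restricted to this $d$. For $M'\in\Theta$, put
$$E=\{\sigma\in B:\varphi\varphi'<0\},\qquad h=\min(|\varphi|,|\varphi'|).$$
For $0\le p<\infty$, let
$$\varepsilon_p(M')=\Big(\int_Eh^p\,d\sigma\Big)^{1/(p+1)}.$$
Let $\varepsilon_\infty(M')=\sup_Eh$, with value $0$ if $E$ is empty. Note that $\varepsilon_0$ is the volume of $E$.

**Lemma 6.** For each $0\le p\le\infty$ there is a constant $\kappa$ such that $\mathrm{err}_d(M,M')\le\kappa\,\varepsilon_p(M')$ for all $M'\in\Theta$.

*Proof.* Otherwise there are models $M_k\in\Theta$ with $\mathrm{err}_d(M,M_k)>k\,\xi_k$, where $\xi_k=\varepsilon_p(M_k)$. The error is at most $1$, so $\xi_k\to0$. Pass to a subsequence that has a fixed graph $G'$ and converges to some $M'\in\Theta$. The polynomials $f_k,\varphi_k$ then converge to $f',\varphi'$. All implied constants below are independent of $k$.

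*The limit.* Suppose that $\varphi\varphi'<0$ somewhere on $B$. Then, on a fixed set of positive volume, $\varphi$ and $\varphi_k$ have opposite signs and are bounded away from zero for large $k$. This contradicts $\xi_k\to0$. Lemma 4 therefore gives $f'=cf$ with $c>0$. By Lemma 5, the graph $G'$ has the correct scope and parent sets.

*The boundaries are close.* For large $k$, write $\varphi_k=\alpha_k(z)(t-\rho_k(z))$ on $B$. Then $\alpha_k\to c\alpha$ and $\rho_k\to\rho$ uniformly on $W$. So eventually $\rho_k(W)\subset I$, and $\alpha,\alpha_k$ have the same sign and absolute value at least some $a>0$.

Put $\Delta_k=|\rho-\rho_k|$. When $t$ is in the middle third of a nondegenerate interval between $\rho(z)$ and $\rho_k(z)$, the polynomials $\varphi$ and $\varphi_k$ have opposite signs and absolute value at least $a\Delta_k(z)/3$. For finite $p$, this gives
$$\xi_k^{p+1}\ge\int_W\frac{\Delta_k}{3}\Big(\frac{a\Delta_k}{3}\Big)^p\,dz.$$
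For $p=\infty$, it gives $\xi_k\ge(a/3)\sup\Delta_k$. In either case, Hölder's inequality yields $\int_W\Delta_k=O(\xi_k)$. Hence
$$\int_W|\varphi_k(\rho(z),z)|\,dz=O(\xi_k).\tag{4}$$

*The polynomials are close.* Let $\mathcal F$ be the finite-dimensional space of polynomials in the blocks $\{K_i^d,K_i^e:i\in S\}$ that have degree at most one in each. For $g\in\mathcal F$, put $\hat g=\sum_sq_sg(K(s))$, and define the seminorm
$$\|g\|_*=\int_W|\hat g(\rho(z),z)|\,dz.$$
If $\|g\|_*=0$, then $\varphi$ divides $\hat g$ by Lemma 4. By (R1) for $(d,e)$ and $(e,d)$, $\varphi$ has degree exactly one in every block that can occur in $\hat g$. The quotient is therefore constant, and the kernel of the seminorm is $\mathbb Rf$.

All norms on $\mathcal F/\mathbb Rf$ are equivalent. So (4) gives scalars $c_k$ with $\|f_k-c_kf\|=O(\xi_k)$ in the coefficient norm. Since $f_k\to cf$, we have $c_k\to c>0$.

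*The tables are close.* Equation (3) holds in $M$ and in every $M_k$. It expresses each relevant table entry as a fixed ratio of linear functionals of the advantage polynomial. This ratio is invariant under scaling. It is Lipschitz near $f$, where its denominator is nonzero. Applying it to $f_k/c_k$ gives $\mathrm{err}_d(M,M_k)=O(\xi_k)$, a contradiction. ∎

**Upper bound in (a).** Let $\sigma\in E$, and suppose that $\varphi>0>\varphi'$. Choosing $d$ loses at least $Z'|\varphi'|$ in $M'$. By Lemma 3, any other choice loses at least $c_0Z|\varphi|$ in $M$. The case $\varphi<0<\varphi'$ is the same with $e$ in place of $d$.

The entries of the shifts in $B$ are bounded away from zero. So are $Z$ and $Z'$, uniformly over models. Averaging over the agent's choice gives a constant $c_1>0$ with
$$\mathrm{reg}_M(\sigma)+\mathrm{reg}_{M'}(\sigma)\ge c_1h(\sigma)\qquad(\sigma\in E).\tag{5}$$
The density of $\mu$ is bounded below on $B$. For finite $p$, (5) gives $\int_Eh^p=O(\delta^p)$. For $p=\infty$, it gives $\sup_Eh=O(\delta)$. Thus $\varepsilon_p(M')=O(\delta^{p/(p+1)})$. Apply Lemma 6 and take the maximum over the active decisions.

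**Optimality of the exponent.** Use the one-variable example of Appendix B, with $r=1$ and $\mu$ uniform on $(0,1)^2$. Writing the utility as $U(C_1,D)$, take
$$U(0,0)=1,\quad U(0,1)=0,\quad U(1,0)=2,\quad U(1,1)=3.$$
The models with $\theta\in[1/4,3/4]$ form a compact set of regular models. The advantage of decision $1$ over decision $0$ is $f=2[(1-\theta)a+\theta b]-1$.

Compare $\theta=1/2$ with $\theta=1/2+\epsilon$. Their advantages differ by at most $2\epsilon$. An agent that is optimal for the first model has regret at most $2\epsilon$ in the second. That regret is zero outside the strip $|a+b-1|\le2\epsilon$, whose area is at most $4\epsilon$. Its $L^p$ norm is therefore at most $\delta=8\epsilon^{1+1/p}$, while the error is $\epsilon=(\delta/8)^{p/(p+1)}$.

**Proof of (b).** We use two standard facts.

- The sets $\{g<0\}$, for $g$ in a $\nu$-dimensional space of real functions, have VC dimension at most $\nu$ (Dudley, 1978).
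- For such a class of semialgebraic sets, with probability at least $1-\eta$, every member that misses $m\ge2$ independent samples has probability $O((\nu\log m+\log(1/\eta))/m)$ (Blumer et al., 1989).

Each set $E$ equals $\{\mathbf 1_B\varphi\varphi'<0\}$, and all possible $\varphi'$ lie in one finite-dimensional space of polynomials. By (5), no decision is optimal in both models at a point of $E$. So for each $M'$ in the statement, $E$ misses the sample. On the event above, it follows that
$$\varepsilon_0(M')=O(\mu(E))=O\big(\log(m/\eta)/m\big).$$
Lemma 6 with $p=0$, and a union bound over the active decisions, complete the proof. ∎

## Appendix E: Proof of Theorem 3

**(a)** By (1), the optimal decisions depend only on the signs of the $\varphi_{de}$. These polynomials involve only $U$ and the consistent rows of the mechanisms in $S$.

**(b)** Let $\beta_i=P_i(1\mid1)-P_i(1\mid0)$. Under a local intervention $(g_1,g_2,g_3)$, the probability that $C_i$ is set to $1$ is affine in the corresponding probability for its parent, with slope $\beta_i\,(g_i(1)-g_i(0))$. Hence, for any mixture $\sigma$,
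$$V_1-V_0=(U(1)-U(0))\,\beta_1\beta_2\beta_3\;\mathbb E_\sigma\prod_{i=1}^3\big(g_i(1)-g_i(0)\big).$$
The optimal policies depend on the model only through the sign of $(U(1)-U(0))\beta_1\beta_2\beta_3$. For almost all parameters, small changes to any mechanism preserve this sign. The chain $D\to C_2\to C_1\to C_3\to U$ with the same three slopes also gives the same formula.

**(c)** Put $\theta_d=P_1(1\mid d)$ and $u_d=U(1,d)-U(0,d)$. A mixture of local interventions on $C_1$ acts as a single matrix, with $a=K_1(1\mid0)$ and $b=K_1(1\mid1)$. Then
$$V_1-V_0=U(0,1)-U(0,0)+a(u_1-u_0)+(b-a)(\theta_1u_1-\theta_0u_0).$$
This is unchanged when $(\theta_1,\theta_0)$ is replaced by $(\theta_1+su_0,\theta_0+su_1)$. For almost all parameters and small $s\neq0$, the replacement is a different valid mechanism.

**(d)** Under an independent shift and a fixed decision, $C_1$ and $C_2$ are independent. Therefore
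$$V_d-V_e=\big[\Pr(C_1=1\mid\mathrm{do}(d);K)-\Pr(C_1=1\mid\mathrm{do}(e);K)\big]\;\mathbb E_K\big[U(1,C_2)-U(0,C_2)\big].$$
On the open set where $U(1,c)>U(0,c)$ for every $c$, the second factor is positive whatever the mechanism of $C_2$. That mechanism has no effect on the optimal decisions. ∎
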